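# Towards a Simpler Convergence Analysis of Resource-Efficient Federated Learning: From Overlapping Subnets to One Inexact Gradient Run

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Yue, and Zhang state a non-convex convergence bound for federated learning (FL) in which scheduled devices train subnets of a common model. We show that the bound is false as printed, even for one-dimensional quadratics, and give a short proof of a corrected version. The correction counts each updated coordinate once per round and multiplies the heterogeneity term by at most 3. Counterexamples show that both the counting and the heterogeneity constant must change. The full learning-rate range and the initial-gap term are retained, and the variance coefficient drops from about $\tau^2/3$ to at most 3, where $\tau$ is the number of local steps. The proof uses the intermediate value theorem to express each aggregated coordinate as the endpoint of one inexact gradient descent run. The descent lemma and one Cauchy–Schwarz inequality then control that run.**

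***Index Terms*—Convergence analysis, device heterogeneity, federated learning, inexact gradient descent.**

## I. Introduction

Edge devices often lack the computing power to train a full model and the bandwidth to upload in every round. The resource-efficient FL algorithm of Zhang, Yue, and Zhang [1] addresses both limits. Each device trains a subnet, only some devices upload, and the server averages each coordinate over the devices that report it.

The main guarantee for this algorithm is [1, Theorem 1]. Its proof passes through a smoothness lemma and estimates from two propositions, and it explicitly ignores overlap between subnets. This paper asks: *"What does the algorithm guarantee under the same hypotheses, and how little work is needed to prove it?"*

The printed inequality is false, so it cannot be proved verbatim in general. Our contributions are as follows.

- We prove a corrected bound (Theorem 1) for all learning rates and all overlap patterns allowed in [1]. The argument is deterministic until its last step. It needs no recursion for the drift between devices and no Polyak–Łojasiewicz (PL) inequality.
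- When the scheduled subnets are disjoint, we recover the printed bound within a factor of $4/3$. We recover it exactly for one local step, for identical objectives, and for small learning rates (Corollary 1).
- We give counterexamples showing that overlap cannot be ignored and that our heterogeneity factor of 3 cannot be lowered to $3/2$.

Section II recalls the algorithm and the published claim. Section III contains the complete proof, and Section IV gives the counterexamples. Section V discusses related work, and Section VI concludes.

## II. Resource-Efficient Federated Learning

### A. Local and Global Updates

A finite set $\mathcal M$ of devices seeks to minimize

$$f(\boldsymbol w)=\frac1{|\mathcal M|}\sum_{m\in\mathcal M}f_m(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^N, \tag{1}$$

whose infimum $f^*$ is finite. Device $m$ owns a block $b_m$ of $N_m$ coordinates, and blocks may overlap. The initial model $\boldsymbol w^0$ is fixed. In round $t$, device $m$ starts from $\boldsymbol w_m^{t,0}=\boldsymbol w^t$ and updates only its block:

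$$w_{n,m}^{t,k+1}=w_{n,m}^{t,k}-\eta\, g_n(\boldsymbol w_m^{t,k};\mathcal D_m),\qquad n\in b_m,\quad 0\le k<\tau. \tag{2}$$

Here $\eta>0$, and $g_n$ is a stochastic partial derivative computed from $|\mathcal D_m|$ samples.

Let $s_m^t\in\{0,1\}$ indicate whether device $m$ uploads. Write $\mathcal M_n^t=\{m:s_m^t=1,\ n\in b_m\}$ for the devices that report coordinate $n$, and $B_t=\{n:\mathcal M_n^t\ne\emptyset\}$ for the reported coordinates. The server sets

$$w_n^{t+1}=\frac1{|\mathcal M_n^t|}\sum_{m\in\mathcal M_n^t}w_{n,m}^{t,\tau}\quad(n\in B_t),\qquad w_n^{t+1}=w_n^t\quad(n\notin B_t). \tag{3}$$

### B. The Published Bound

Let $L$ be the smoothness constant of Assumption 1 below ($L_{\max}$ in [1]), and put $h=L\eta$. The learning-rate condition of [1] is

$$\frac{h^2(\tau+1)(\tau-2)}2+h\tau\le1,\qquad h^2\le1-\delta, \tag{4}$$

for some $0<\delta<1$. It implies $h<1$ and $h\tau\le1$. After multiplication by $(T+1)(\tau-1+\delta)$, the conclusion of [1, Theorem 1] reads

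$$(\tau-1+\delta)\,\mathbb E\sum_{t=0}^T\sum_m s_m^t\|\nabla_{b_m}f(\boldsymbol w^t)\|^2\le\frac{2(f(\boldsymbol w^0)-f^*)}\eta+\tau\sum_{t=0}^T\sum_m s_m^tN_m\left(\frac{K_\tau\sigma^2}{|\mathcal D_m|}+\epsilon_m^2\right), \tag{5}$$

where $K_\tau=\tau+(2\tau-1)(\tau-1)/6$, and $\sigma$ and $\epsilon_m$ are defined next.

## III. One-Round Progress and Convergence Analysis

We first bound the progress of one round on every sample path, and then sum over rounds. We use the following parts of Assumptions 1, 3, and 5 of [1].

*Assumption 1 (Coordinate-wise smoothness):* The function $f$ is differentiable, and $|\nabla_nf(\boldsymbol x)-\nabla_nf(\boldsymbol y)|\le L|x_n-y_n|$ for all $n$ and all $\boldsymbol x,\boldsymbol y\in\mathbb R^N$.

*Assumption 2 (Bounded variance):* Conditionally on the history before a local step, $g_n(\boldsymbol w_m^{t,k};\mathcal D_m)$ has mean $\nabla_nf_m(\boldsymbol w_m^{t,k})$ and variance at most $\sigma^2/|\mathcal D_m|$.

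*Assumption 3 (Task similarity):* There are constants $\epsilon_m\ge0$ such that $|\nabla_nf(\boldsymbol w)-\nabla_nf_m(\boldsymbol w)|\le\epsilon_m$ for all $m$, $n$, and $\boldsymbol w$.

Assumption 2 spells out the sampling model used in [1, (24)–(25)]. In (5) the indicators $s_m^t$ appear outside the expectation, so the schedule is treated as given. More generally, we call a schedule *predictable* if its round-$t$ indicators are determined by the history before that round's samples are drawn.

Assumption 1 says that $\nabla_nf(\boldsymbol w)$ depends only on $w_n$. Taking antiderivatives gives

$$f(\boldsymbol w)=\text{const}+\sum_{n=1}^N\varphi_n(w_n), \tag{6}$$

where each $\varphi_n'$ is $L$-Lipschitz. The functions $\varphi_n$ need not be convex.

Accordingly, fix a function $\varphi:\mathbb R\to\mathbb R$ with $L$-Lipschitz derivative and a starting point $x_0$. The *run with error vector* $\boldsymbol e\in\mathbb R^\tau$ is

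$$x_{k+1}=x_k-\eta\,(\varphi'(x_k)+e_k),\qquad 0\le k<\tau. \tag{7}$$

Its endpoint $X(\boldsymbol e)=x_\tau$ is a continuous function of $\boldsymbol e$. For $c\ge1$, define

$$C(c)=1+\frac{c\beta-(c-1)(1-h\tau)}{(2-h)c-1},\qquad \beta=\frac{h^2(\tau-1)(2\tau-1)}6. \tag{8}$$

*Lemma 1 (Progress of one run):* If $h<1$ and $c\ge1$, then $C(c)>0$ and every run satisfies

$$\frac{\tau}{C(c)}\,\varphi'(x_0)^2\le\frac2\eta\big[\varphi(x_0)-\varphi(x_\tau)\big]+c\|\boldsymbol e\|^2. \tag{9}$$

*Proof:* Put $p_k=\varphi'(x_k)$, $g_k=p_k+e_k$, and $\boldsymbol z_k=(p_k,g_k)^\top$. Let $R$ be the right side of (9). Applying the descent lemma $\varphi(y)\le\varphi(x)+\varphi'(x)(y-x)+\frac L2(y-x)^2$ to each step gives

$$R\ge\sum_{k<\tau}\big[2p_kg_k-hg_k^2+c(g_k-p_k)^2\big]=\sum_{k<\tau}\boldsymbol z_k^\top Q\boldsymbol z_k,\qquad Q=\begin{pmatrix}c&1-c\\1-c&c-h\end{pmatrix}.$$

The matrix $Q$ is positive definite, since $c>0$ and $\det Q=(2-h)c-1>0$.

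Smoothness gives $|p_k-p_{k+1}|\le h|g_k|$. Summation by parts therefore yields

$$\tau p_0=\sum_{k<\tau}\big[p_k+(\tau-1-k)(p_k-p_{k+1})\big]=\sum_{k<\tau}\boldsymbol u_k^\top\boldsymbol z_k,$$

where $\boldsymbol u_k=(1,a_k)^\top$ for some $a_k$ with $|a_k|\le h(\tau-1-k)$. Moreover,

$$0<\sum_{k<\tau}\boldsymbol u_k^\top Q^{-1}\boldsymbol u_k=\sum_{k<\tau}\frac{c-h+2(c-1)a_k+ca_k^2}{\det Q}\le\tau\,\frac{c-h+(c-1)h(\tau-1)+c\beta}{\det Q}=\tau C(c).$$

The Cauchy–Schwarz inequality for the sequences $Q^{-1/2}\boldsymbol u_k$ and $Q^{1/2}\boldsymbol z_k$ gives $(\tau p_0)^2\le\tau C(c)R$, which is (9). □

### A. One-Round Progress of FL

For $n\in b_m$, let $\boldsymbol e_{nm}^t\in\mathbb R^\tau$ have entries $g_n(\boldsymbol w_m^{t,k};\mathcal D_m)-\nabla_nf(\boldsymbol w_m^{t,k})$, $0\le k<\tau$. These errors are measured against the global objective, so they include both noise and heterogeneity.

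*Proposition 1 (Pathwise one-round progress):* Let Assumption 1 hold, and let $h<1$ and $c\ge1$. For every schedule and every realization of the samples,

$$\frac\tau{C(c)}\|\nabla_{B_t}f(\boldsymbol w^t)\|^2\le\frac2\eta\big[f(\boldsymbol w^t)-f(\boldsymbol w^{t+1})\big]+c\sum_m s_m^t\sum_{n\in b_m}\|\boldsymbol e_{nm}^t\|^2. \tag{10}$$

*Proof:* Fix $n\in B_t$, and consider runs for $\varphi_n$ starting from $w_n^t$. By (2) and (6), device $m\in\mathcal M_n^t$ reports the value $X(\boldsymbol e_{nm}^t)$. The average $w_n^{t+1}$ lies between the smallest and largest reports. By the intermediate value theorem, $w_n^{t+1}=X(\boldsymbol e)$ for some $\boldsymbol e$ on the segment joining the error vectors of those two reports. In particular,

$$\|\boldsymbol e\|^2\le\max_{m\in\mathcal M_n^t}\|\boldsymbol e_{nm}^t\|^2\le\sum_{m\in\mathcal M_n^t}\|\boldsymbol e_{nm}^t\|^2.$$

Apply Lemma 1 to this run and sum over $n\in B_t$. The other coordinates do not move, so (6) gives (10). □

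*Remark 1:* The proof uses only that the aggregate lies between the extreme reports. It therefore also covers weighted averages, medians, and trimmed means.

### B. Convergence Analysis of FL

*Theorem 1 (Corrected convergence bound):* Let Assumptions 1–3 and condition (4) hold, and put $c=\min\{\tau,3\}$. For arbitrary blocks and any predictable schedule,

$$(\tau-1+\delta)\,\mathbb E\sum_{t=0}^T\|\nabla_{B_t}f(\boldsymbol w^t)\|^2\le\frac{2(f(\boldsymbol w^0)-f^*)}\eta+c\tau\sum_{t=0}^T\sum_m\mathbb E[s_m^t]\,N_m\left(\frac{\sigma^2}{|\mathcal D_m|}+\epsilon_m^2\right). \tag{11}$$

For any other schedule, (11) holds with $\mathbb E[s_m^t]$ replaced by 1.

*Proof:* By Assumptions 2 and 3, each entry of $\boldsymbol e_{nm}^t$ has conditional second moment at most $\sigma^2/|\mathcal D_m|+\epsilon_m^2$. Sum (10) over $t$, use $f(\boldsymbol w^{T+1})\ge f^*$, and take expectations. A predictable $s_m^t$ factors out of the conditional expectation, and otherwise we use $s_m^t\le1$. For every $c\ge1$, this gives

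$$\frac{\tau}{C(c)}\,\mathbb E\sum_{t=0}^T\|\nabla_{B_t}f(\boldsymbol w^t)\|^2\le\text{the right side of (11)}. \tag{12}$$

For $c=\min\{\tau,3\}$, condition (4) bounds the fraction in (8) by $h^2/\tau$:

- If $\tau=1$, the numerator is $0$.
- If $\tau=2$, the numerator is $h^2-(1-2h)\le h^2$, and the denominator is $3-2h\ge2$.
- If $\tau\ge3$, the numerator is at most $3\beta-h^2(\tau+1)(\tau-2)=h^2(5-\tau)/2\le3h^2/\tau$, and the denominator is $5-3h\ge3$.

Hence $\tau/C(c)\ge\tau/(1+h^2/\tau)\ge\tau-h^2\ge\tau-1+\delta$. □

*Remark 2:* If the scheduled blocks are disjoint in each round, the left sides of (5) and (11) coincide. Since $c\le\tau\le K_\tau$, Theorem 1 then gives (5) with the single change $\epsilon_m^2\mapsto\min\{\tau,3\}\,\epsilon_m^2$. If up to $\Gamma$ scheduled devices share a coordinate, the left side of (5) is at most $\Gamma$ times that of (11).

*Corollary 1 (Recovering the published bound):* Let Assumptions 1–3 and condition (4) hold. Let the schedule be deterministic, with disjoint scheduled blocks in each round. Then (5) holds with its right side multiplied by $1+(h\tau)^2/3\le4/3$. It holds exactly as printed if $\tau=1$, or if all $f_m$ equal $f$, or if $h^2\tau^3\le3(1-\delta)$.

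*Proof:* For $\tau=1$, Theorem 1 is (5). For $\tau\ge2$, we have $1-h\ge(\tau-1)/\tau$, so

$$C(1)=1+\frac{\beta}{1-h}\le1+\frac{(h\tau)^2}3.$$

Taking $c=1$ in (12) proves the first claim. If $h^2\tau^3\le3(1-\delta)$, then $\tau/C(1)\ge\tau-h^2\tau^3/3\ge\tau-1+\delta$, and (12) gives (5). If all $f_m$ equal $f$, apply Theorem 1 with $\epsilon_m=0$. □

*Remark 3:* Assumption 1 is the hypothesis printed in [1]. It is strong, and our proof uses its consequence (6). The more familiar coordinate-wise condition, which compares only points differing in coordinate $n$, cannot support such a bound. To see this, take $f_m=f=\frac12(\sum_nw_n)^2$, exact gradients, $\tau=1$, and $\eta=1/2$, and schedule $N$ devices that own one distinct coordinate each. Every round multiplies $\sum_nw_n$ by $1-N/2$, so a nonzero gradient grows exponentially when $N\ge5$.

## IV. Counterexamples

In the following examples $N=1$, every device owns the single coordinate, and every objective is a quadratic with second derivative $L=1$. The smoothness and PL assumptions of [1] therefore hold, and (4) is satisfied in each case.

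### A. Overlapping Subnets

Schedule $M$ devices with $f_m(w)=w^2/2$, exact gradients, and $\epsilon_m=\epsilon>0$. Take $\tau=1$, $\eta=1/2$, $\delta=3/4$, $w^0=1$, and $T=0$. Then (5) asserts

$$\tfrac34M\le2+M\epsilon^2.$$

This fails for $M=3$ and $\epsilon=1/10$. As $\epsilon\to0$, the ratio of the two sides tends to $3M/8$. Thus the factor $\Gamma$ in Remark 2 has the right order.

### B. Heterogeneity Without Overlap

Take $f_1(w)=(w-1)^2/2$ and $f_2(w)=(w+1)^2/2$ with exact gradients. Then $f'(w)=w$ and $\epsilon_1=\epsilon_2=1$. Schedule only device 1, as happens if device 2 always misses the upload deadline. Set

$$\eta=(\sqrt3-1)/\tau,\qquad\delta=1-\eta^2,\qquad w^0=9,\qquad T=4.$$

Condition (4) holds because $(\tau+1)(\tau-2)\le\tau^2$ and $(\eta\tau)^2/2+\eta\tau=1$. The iterates are $w^t=1+8\rho^t$, where $\rho=(1-\eta)^\tau\to e^{1-\sqrt3}>0.4809$ as $\tau\to\infty$.

Replace $\epsilon_m^2$ in (5) by $\theta\epsilon_m^2$, and divide by $\tau$. The limit of the left side exceeds

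$$\sum_{t=0}^4(1+8\cdot0.4809^t)^2>81+23.49+8.12+3.57+2.03=118.21.$$

For $\theta\le3/2$, the right side is

$$\frac{81}{\sqrt3-1}+5\theta<110.65+7.5=118.15.$$

Hence (5) fails for all large $\tau$ without any overlap among scheduled devices. The best universal heterogeneity factor lies in $(3/2,3]$.

### C. Scheduling on the Current Samples

This example explains why Theorem 1 treats non-predictable schedules separately. Give $M$ devices the sample loss $w^2/2+\xi w$, with independent samples and $|\mathcal D_m|=1$. Let $\xi$ equal each of $\pm\sqrt M$ with probability $1/(2M)$, and $0$ otherwise. We may take $\sigma=\epsilon_m=1$. Set $\tau=1$, $\eta=1/2$, $\delta=3/4$, $w^0=0$, and $T=1$.

In each round, schedule one device with the largest current squared stochastic gradient. This choice maximizes the reward in [1, (26)]. The right side of (5) equals 4, whereas its left side is

$$\frac34\cdot\frac M4\left[1-\left(1-\frac1M\right)^M\right]\ge\frac{3M}{32}.$$

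This is unbounded in $M$. For such schedules, the variance term cannot count only the selected devices.

## V. Related Work

*Local SGD:* Condition (4) and the factor $\tau-1+\delta$ already appear in Zhou and Cong [2, Theorem 3.1], the closest predecessor of (5) that we know. Their theorem concerns identical objectives and full models. It needs only ordinary smoothness, and its noise term vanishes with $\eta$, so Theorem 1 does not subsume it. The usual proofs expand the objective at an averaged iterate and then bound the expected drift of the local iterates [2], [3]; see [4, Lemma D.10] for a recent drift recursion. Our proof applies descent along a single run and never estimates the distance between two devices. Auxiliary sequences are themselves standard [3]. Here the sequence is chosen by the intermediate value theorem, so aggregation adds no error.

*FL With Subnets:* The algorithm, the hypotheses, and the form of the bound are due to [1]. Our description of its proof refers to the outline in the article, and we have not consulted its online appendix. Zhou et al. [5] handle coordinate-wise averaging under ordinary smoothness, using bounded gradients, a minimum coverage index, and three auxiliary lemmas on drift and noise. Shulgin and Richtárik [6] identify an irreducible bias in subnet training on quadratics. Dabaja and El-Azouzi [7] analyze partial-layer training after replacing coordinate-dependent aggregation weights with simpler ones.

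*Inexact Gradient Methods:* The descent lemma is classical [8]. The one-step inequality that opens the proof of Lemma 1 is also standard; for $c=1$ see [9, Lemma 2], and for a version with biased oracles see [10, Lemma 2]. Reinterpreting a scalar aggregate through its position between extreme inputs is familiar from fault-tolerant optimization [11]. We have not seen the multi-step bound (9), or the reduction in Proposition 1, in earlier work.

## VI. Conclusion and Future Work

The convergence bound of [1] fails as printed because of subnet overlap and, separately, because of its heterogeneity constant. A corrected bound holds over the same learning-rate range. It follows from one scalar lemma, the intermediate value theorem, and a telescoping sum.

Two questions remain. The first is to find the best heterogeneity factor in $(3/2,3]$. The second is whether (11) holds with the same constants for non-separable objectives with an $L$-Lipschitz gradient, where the intermediate value argument no longer applies.
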